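# A Short Proof of the 0.828 Guarantee for the Uncapacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the profit version of the uncapacitated facility location problem,

$$\max_{S\subseteq I}\quad Z(S)=\sum_{j\in J}\max_{i\in S}b_{ij}-\sum_{i\in S}c_i,$$

with nonnegative rational data and no bound on $|S|$. Write $Z^*$ for the optimum and put $Z_R=\sum_{j\in J}\min_{i\in I}b_{ij}-\sum_{i\in I}c_i$. Ageev and Sviridenko (1999) showed that a set $S$ with $Z(S)-Z_R\ge 2(\sqrt2-1)(Z^*-Z_R)$ can be found in deterministic polynomial time. We give a shorter proof. Their rounding rule is applied directly to the usual linear relaxation, without passing to a satisfiability problem. The key inequality then follows from one use of the arithmetic-geometric mean inequality and the comparison $2(\sqrt2-1)<27/32$. We also derive their inapproximability result in a few lines from the known hardness of independent set in graphs of maximum degree 3.

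**Keywords:** facility location, approximation algorithm, randomized rounding, arithmetic-geometric mean inequality

## 1 Introduction

An instance of the uncapacitated facility location problem (UFLP) consists of a set $I=\{1,\dots,m\}$ of facilities, a finite set $J$ of clients, and rational numbers $b_{ij},c_i\ge0$. Opening facility $i$ costs $c_i$, and serving client $j$ from it earns $b_{ij}$. The task is to choose the set $S$ of open facilities:

$$\max_{S\subseteq I}\quad Z(S)=\sum_{j\in J}\max_{i\in S}b_{ij}-\sum_{i\in S}c_i. \tag{1}$$

For $S=\emptyset$ we read the inner maximum as $\min_{i\in I}b_{ij}$, which is the convention implicit in [1]. The version in which $S$ must be nonempty is also covered below.

Since $Z$ may change sign, approximation is measured from the reference value $Z_R=\sum_{j}\min_{i}b_{ij}-\sum_i c_i$. A set $S$ is *$\rho$-approximate* if $Z(S)-Z_R\ge\rho(Z^*-Z_R)$, where $Z^*$ is the optimum of (1). This measure comes from Cornuejols, Fisher and Nemhauser [4], whose greedy algorithm achieves $\rho=1-1/e$ even under a cardinality constraint. For the unconstrained problem, Ageev and Sviridenko [1] reached $\rho=2(\sqrt2-1)\approx0.828$ by biasing the randomized rounding of Goemans and Williamson [7]. Their rounding also appears as an exercise in [8, Chapter 5].

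The proof in [1] first converts (1) into a weighted satisfiability problem. A concavity argument then gives a separate guarantee for each clause length $k$. These guarantees are compared with the one for $k=2$, by direct computation for $k=1,3,4$ and by an exponential estimate for $k\ge5$.

We prove the same theorem without the satisfiability problem, the concavity argument, or the comparison of clause lengths. The main step is to pad a product with copies of $1/2$ until the mean of its factors is exactly $2/3$, whatever their original number. The arithmetic-geometric mean (AM-GM) inequality then settles all $k\ge3$ at once, and $k\le2$ is immediate.

The rounding rule and the constant are those of [1]. So is the idea of splitting a client's profit at thresholds, which underlies the reduction in [1] (see also [5]). The linear relaxation is standard [6], and padding with constants is a classical way to use AM-GM. Our contribution is the proof of Lemma 1 and the resulting direct argument.

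Sections 2 and 3 contain the whole proof. The only outside result they need, besides AM-GM, is that linear programs can be solved in polynomial time. Sections 4 and 5 give short treatments of the two complementary results of [1], hardness of approximation and tightness of the relaxation.

## 2 UFLP in the shifted form and its linear relaxation

Subtracting $\min_i b_{ij}$ from all the profits of client $j$ changes $Z(S)$ and $Z_R$ by the same amount. We may therefore assume that $\min_i b_{ij}=0$ for every $j$. The shifted objective is then

$$F(S):=Z(S)-Z_R=\sum_{j\in J}\max_{i\in S}b_{ij}+\sum_{i\notin S}c_i,$$

where an empty maximum is $0$. Let $F^*=Z^*-Z_R$, and let $F_{LP}$ be the optimal value of

$$\begin{aligned}
\max\quad&\sum_{j\in J}\sum_{i\in I}b_{ij}x_{ij}+\sum_{i\in I}c_i(1-y_i)\\
\text{subject to}\quad&\sum_{i\in I}x_{ij}\le1\qquad(j\in J),\\
&0\le x_{ij}\le y_i\le1\qquad(i\in I,\ j\in J).
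\end{aligned}\tag{LP}$$

Every set $S$ gives a feasible point of value $F(S)$: let $y$ be its incidence vector, and assign each client to a best facility of $S$, if there is one. Hence $F^*\le F_{LP}$.

## 3 A $2(\sqrt2-1)$-approximation algorithm for UFLP

**Theorem 1** (Ageev and Sviridenko [1]). *A $2(\sqrt2-1)$-approximate solution of (1) can be found in deterministic polynomial time.*

Put $\lambda=2(\sqrt2-1)$. We use only two facts about this number:

$$1-\lambda=\frac{\lambda^2}{4},\qquad 0<\lambda<\frac{27}{32}. \tag{2}$$

The algorithm computes an optimal solution $(x,y)$ of (LP) and closes each facility $i$ independently with probability $q_i=\lambda(1-y_i)$. Let $S$ be the set of facilities left open. The analysis rests on one inequality.

**Lemma 1.** *If $x_1,\dots,x_k\ge0$ have sum $s\le1$, then*

$$\prod_{i=1}^k\bigl(\lambda(1-x_i)\bigr)\le1-\lambda s.$$

*Proof.* The case $k=0$ is trivial. Otherwise, raising $x_1$ by $1-s$ lowers the right side by exactly $\lambda(1-s)$. It lowers the left side by at most that much, since the other factors lie in $[0,1]$. So it suffices to treat $s=1$. In that case

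$$P:=\prod_{i=1}^k(1-x_i)\le\frac14\Bigl(\frac{32}{27}\Bigr)^{k-2}. \tag{3}$$

Indeed, $P=0$ for $k=1$, and $P=x_1(1-x_1)\le1/4$ for $k=2$. For $k\ge3$, append $2(k-3)$ copies of $1/2$ to the $k$ numbers $1-x_i$. This gives $3(k-2)$ numbers with sum $(k-1)+(k-3)=2(k-2)$, and thus with mean $2/3$. By AM-GM, $4^{3-k}P\le(2/3)^{3(k-2)}$, which is (3).

Now (2) and (3) give $\lambda^kP\le\lambda^2/4=1-\lambda$ for $k\ge2$, while $\lambda^kP=0$ for $k=1$. □

*Proof of Theorem 1.* Fix a client $j$ and a threshold $t>0$. Since $q_i\le\lambda(1-x_{ij})$, Lemma 1 gives

$$\Pr\Bigl[\max_{i\in S}b_{ij}\ge t\Bigr]=1-\prod_{i:\,b_{ij}\ge t}q_i\ \ge\ \lambda\sum_{i:\,b_{ij}\ge t}x_{ij}.$$

Integrating over $t>0$, we get $\mathbf E\max_{i\in S}b_{ij}\ge\lambda\sum_i b_{ij}x_{ij}$. Also $\mathbf E\sum_{i\notin S}c_i=\lambda\sum_i c_i(1-y_i)$. Therefore

$$\mathbf E\,F(S)\ge\lambda F_{LP}\ge\lambda F^*.$$

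Randomness is removed by the usual method of conditional expectations [3]. The expectation $\mathbf E\,F(S)$ is affine in each $q_i$. So we can replace the fractional $q_i$, one at a time, by $0$ or $1$ without decreasing it, and we end with a set of value at least $\lambda F^*$.

Each step takes polynomial time. With the facilities listed in nonincreasing order of $b_{ij}$, client $j$ contributes $\sum_i b_{ij}(1-q_i)\prod_{h<i}q_h$ to the expectation. All values have the form $u+v\sqrt2$ with rationals $u,v$ of polynomial length, so they can be compared exactly. □

**Remark.** Theorem 1 remains true if $S$ must be nonempty. For each $r\in I$, run the algorithm with the extra constraint $y_r=1$, and keep the best output. Each output contains its $r$, because $q_r=0$. When $r$ belongs to an optimal set, the restricted linear program still has value at least $F^*$, so that run is $\lambda$-approximate. If the empty set is allowed with some other value, such as $Z(\emptyset)=0$, add it as one more candidate.

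## 4 Hardness of approximation

Ageev and Sviridenko also proved that, for some $\varepsilon>0$, finding a $(1-\varepsilon)$-approximate solution of (1) is NP-hard. They used a gadget reduction from bounded-occurrence MAX 3SAT. No gadget is needed if we start instead from the following result, in which $\alpha(G)$ is the independence number of $G$.

**Theorem 2** (see Alimonti and Kann [2]). *There is a $\delta>0$ such that it is NP-hard to find an independent set of size at least $(1-\delta)\alpha(G)$ in a graph $G$ of maximum degree at most 3.*

Let $G=(V,E)$ be such a graph, with at least three vertices and one edge, and write $\alpha=\alpha(G)$. Greedy selection shows that $\alpha\ge|V|/4$, so $|E|\le3|V|/2\le6\alpha$.

Take the familiar vertex-edge instance of UFLP (cf. [6]). Here $I=V$, $J=E$ and $c_i=1$, while $b_{ij}$ is $1$ if $i$ is an end of $j$ and $0$ otherwise. If $T=V\setminus S$ spans $e(T)$ edges, then

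$$F(S)=|E|-e(T)+|T|.$$

In particular $F^*\ge|E|+\alpha$. Deleting from $T$ one end of each edge it spans leaves an independent set of size at least $F(S)-|E|$. If $S$ is $(1-\varepsilon)$-approximate, this size is at least

$$(1-\varepsilon)(|E|+\alpha)-|E|\ge(1-7\varepsilon)\alpha.$$

The hardness result follows with $\varepsilon=\delta/7$.

## 5 Extreme examples

The bound (3) is attained for both $k=2$ and $k=3$. The following instances show that there is little room to lose in either case. For $k=2$ they are the instances of [1, Section 5], up to scaling.

Fix $k\ge2$ and a rational $u\in(0,1)$, and let $m\to\infty$. The clients are the $k$-element subsets of $I$. Put $b_{ij}=1/\binom mk$ if $i\in j$ and $b_{ij}=0$ otherwise, and put $c_i=ku^{k-1}/m$. Taking $y_i=1/k$ for all $i$, and $x_{ij}=1/k$ for $i\in j$, shows that

$$F_{LP}\ge1+(k-1)u^{k-1}.$$

A solution that closes a fraction $v$ of the facilities has value $1-v^k+ku^{k-1}v+o(1)$, uniformly in $v$. The main term is largest at $v=u$, so

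$$\frac{F^*}{F_{LP}}\le\frac{1+(k-1)u^k}{1+(k-1)u^{k-1}}+o(1).$$

For $k=2$, the fraction on the right tends to $2(\sqrt2-1)$ as $u\to\sqrt2-1$. Thus no larger constant can be guaranteed relative to $F_{LP}$. For $k=3$ and $u=5/9$, it equals $979/1179<0.831$. An analysis relative to $F_{LP}$ must therefore be almost exact for clients with three profitable facilities. This is why the padding in Lemma 1 aims at the mean $2/3$.
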